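# Score-based Generative Modeling Learns in Wasserstein Distance from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Fan and Lee bounded the Wasserstein error of a score-based model by its training loss, with a constant that involves a Lipschitz constant of the score but not the dimension $d$. We determine how many samples such a dimension-free theory needs. If the exact denoisers of the data are Lipschitz in the $\ell^r$ norm for some $r\neq2$, then $O(\log d)$ samples suffice to learn a generator with any fixed accuracy per coordinate, in polynomial time. No parametric form, Markov property or knowledge of which coordinates interact is assumed. The order $\log d$ is optimal, and for $r=2$ order $d$ samples are necessary. The generator runs small closed-form diffusion models on shared noise. As an application, every strongly Rayleigh measure is learnable in Hamming–Wasserstein distance from $O(\log d)$ samples in time $O(d^2\log d)$.

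## 1 Introduction

Score-based models generate data by reversing a noising process [1]. Their training loss bounds the Kullback–Leibler (KL) divergence from the data [2]. Kwon, Fan and Lee [3] showed that it also bounds the Wasserstein distance $W_2$, up to an offset and an integrating factor built from the one-sided Lipschitz constant of the network.

Their inequality remains informative when the loss is a small multiple of the dimension. A KL bound then says nothing about total variation, whereas $W_2\le\varepsilon\sqrt d$ still says that generated and true samples can be matched to within $\varepsilon$ in a typical coordinate.

Two obstacles separate this inequality from a learning guarantee. The Lipschitz constant of a network is hard to control, as [3] points out. The loss must also be made small from finitely many samples, and its exact empirical minimizer only reproduces the training set. We therefore ask: *how many samples does Wasserstein accuracy require when the true score is Lipschitz?*

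The answer depends sharply on the norm in which the Lipschitz condition holds.

> **A Lipschitz condition in $\ell^r$ makes $O(\log d)$ samples sufficient exactly when $r\ne2$.**

Our contributions are the following.

- (Theorem 1) Under a Euclidean Lipschitz condition on the data, we construct a *patch model* from $O(\log d)$ samples. Its Wasserstein error is bounded in terms of the loss of the best network with bounded receptive fields. No Lipschitz constant of that network appears.
- (Theorem 2) Under an $\ell^r$ condition with $r\ne2$, the patch model reaches any fixed accuracy in every coordinate.
- (Theorem 3 & Corollary 1) For strongly Rayleigh measures and high-temperature ferromagnets, training takes nearly quadratic time.
- (Theorem 4) Marginals of bounded size approximately determine these distributions. For translation-invariant data, one sample suffices.
- (Theorem 5) The order $\log d$ is necessary, the case $r=2$ fails, and no comparable result holds for the KL divergence.

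**Notations:** We write $|\cdot|_r$ for the $\ell^r$ norm, $|\cdot|=|\cdot|_2$, and $\|\cdot\|_{r\to r}$, $\|\cdot\|_{HS}$ for operator and Hilbert–Schmidt norms. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\gamma$ is the standard Gaussian law. The data and model laws are $p$ and $q$, and $p_S$ is the marginal of $p$ on $S\subseteq[d]$. On $\{0,1\}^d$, $W_H$ is the transport distance for the Hamming cost. We take $d\geq2$ and $\varepsilon,\delta\in(0,1)$. Constants $C$ are universal. Constants $B$ may depend on all parameters except $d$, the sample size $n$ and the failure probability $\delta$.

## 2 Preliminaries and related works

### 2.1 The forward process

Let $X\sim p$ and $Z\sim\gamma$ be independent, and let $\rho_u$ be the law of
$$Y_u=uX+Z,\qquad u\ge0 .$$
These are the marginals of the usual variance-preserving process, divided by the standard deviation of the noise. Pure noise corresponds to $u=0$. The denoiser $m_u(y)=\mathbb E[X\mid Y_u=y]$ satisfies
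$$\nabla\log\rho_u(y)=u\,m_u(y)-y,\qquad \nabla m_u(y)=u\operatorname{Cov}(X\mid Y_u=y).\tag{1}$$

### 2.2 The reverse process

Since $\frac{d}{du}Y_u=X$, we have $\partial_u\rho_u+\nabla\cdot(\rho_um_u)=0$. Hence the probability flow ODE $\dot y_u=m_u(y_u)$ transports the laws $\rho_u$.

Fix a terminal level $U\ge1$, and let $F_u$ be the flow map from level $u$ to level $U$. Then $F_0(Z)/U$ has the law of $X+Z/U$. We write $F_{u,i}$ for the $i$-th coordinate of $F_u$, and $m^S_u$, $F^S_u$ for the denoiser and flow map of $p_S$.

### 2.3 The objective function

Write a score model as $s_u(y)=u\,\tilde m_u(y)-y$. The likelihood-weighted loss used in [2, 3], restricted to levels $u\le U$, is
$$J_{SM}(s)=\int_0^Uu\,\|m_u-\tilde m_u\|_{\rho_u}^2\,du .$$
We call $s$ *$k_0$-sparse* if each $\tilde m_{u,j}$ depends only on a set $N_j$ of at most $k_0$ coordinates, the same for all $u$. The sets $N_j$ are arbitrary.

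For an empirical law on points $x^{(1)},\dots,x^{(n)}$, the loss is minimized over all functions by
$$\hat m_u(y)=\frac{\sum_a x^{(a)}e^{-|y-ux^{(a)}|^2/2}}{\sum_a e^{-|y-ux^{(a)}|^2/2}}.\tag{2}$$

### 2.4 Related works

**Diffusion models in high dimension.** Dimension-free regularity estimates and Wasserstein sampling bounds are developed in [4]. Small score error alone does not ensure Wasserstein convergence [5]. Learning guarantees based on variational inference [6] or polynomial score regression [7] use sample sizes at least polynomial in $d$. Localized diffusion models [8] exploit a known dependence graph. Kamb and Ganguli [9] and Niedoba et al. [10] observed that empirical patch denoisers reproduce much of the behavior of trained networks. Our model uses the same denoisers, but it selects patches from the data and couples them only through the noise.

**Learning with logarithmically many samples.** Such results are known for Markov random fields of bounded order [11, 12], ferromagnetic restricted Boltzmann machines of bounded degree [13], and determinantal kernels with nonzero entries bounded below and short cycle bases [14]. They recover a graph or finitely many parameters. Ornstein and Weiss [15] proved that one long sample determines a stationary Bernoulli process in per-coordinate transport distance. We know of no earlier logarithmic bound for all strongly Rayleigh measures, or for a class defined only by regularity of the score.

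**Tools.** Proposition 3 is a junta theorem in the tradition of Friedgut [16] and Austin [17], here for a dependent measure. Lemma 1(i) uses the transport method of Kim and Milman [18]. Lemma 2 combines the Grönwall argument of [3] with an identity of Verdú [19] and is close to the stability results of [20]. Patch selection follows Goldenshluger and Lepski [21].

Nam, Sly and Zhang [22] used Gaussian observations to represent a spin system as a factor of independent variables. Lyons and Thom [23] approximated invariant determinantal measures by finitely dependent ones. We also recall, but have not consulted, a 2026 OpenAI preprint representing invariant strongly Rayleigh processes as such factors. These representation results take the distribution as known.

## 3 Learning in the Wasserstein space

The proofs are outlined in Section 5 and given in Appendices A–C.

### 3.1 Assumptions

A *tilt* of $p$ is a probability law proportional to
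$$\exp\Big(h\cdot x-\tfrac12\textstyle\sum_j\lambda_jx_j^2\Big)\,p(dx),\qquad h\in\mathbb R^d,\ \lambda_j\ge0 .$$
Every posterior after Gaussian observation of some or all coordinates is a tilt. Fix $M\ge1$ and $r\in[1,\infty]$.

**(A1)** The Laplace transform of $p$ is finite everywhere, and every tilt $\pi$ of $p$ satisfies $\|\operatorname{Cov}(\pi)\|_{r\to r}\le M$.

**(A2)** $|\mathbb EX_j|\le1$ for every $j$.

By (1), (A1) makes the denoisers Lipschitz in $\ell^r$. Covariances are symmetric, so conjugate exponents give the same condition, and we take $r\le2$ from now on. An operator norm dominates the spectral radius, so every case implies the case $r=2$. That case is a one-sided Lipschitz condition of the kind used in [3], imposed on the true score and allowing a different noise level in each coordinate. Condition (A1) is preserved by tilts, marginals and products.

The following families satisfy (A1) with $r=1$.

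**Strongly Rayleigh measures.** A law on $\{0,1\}^d$ is strongly Rayleigh if $\sum_xp(x)z^x\neq0$ whenever all $\operatorname{Im}z_j>0$. Examples are determinantal processes with Hermitian kernel and weighted spanning trees. By [24], these laws are closed under tilts and negatively associated, and each is a marginal of one for which $\sum_jX_j$ is constant. For the latter, each row of the covariance sums to zero and has nonpositive off-diagonal entries. Its absolute row sums therefore equal $2\operatorname{Var}(X_i)\le\frac12$, and we may take $M=1$.

**Ferromagnets with hidden spins.** In a ferromagnetic Ising model with arbitrary fields, each covariance lies between $0$ and its zero-field value [25]. Thus (A1) holds for the model and all its marginals if the zero-field covariance has row sums at most $M$. These laws are positively associated.

**Diagonally dominant potentials.** Let $p\propto e^{-V}$ with $V$ smooth and $\partial_{jj}V-\sum_{l\ne j}|\partial_{jl}V|\ge1/M$. Tilts preserve this inequality. The covariance is the time integral of the mean Jacobian of the stationary Langevin flow. That Jacobian has $\ell^1$ operator norm at most $e^{-t/M}$, which gives (A1).

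### 3.2 The patch model

The parameters are $U\ge1$, a tolerance $\eta\in(0,1)$ and a patch size $k$. Put
$$I=e^{MU^2/2},\qquad \omega=\frac{\eta}{2I^2},\qquad L=1+\sqrt{2M\log(32Mk/\omega^2)} .$$
The number $I$ plays the role of the integrating factor in [3].

1. Clip all training entries to $[-L,L]$. For $|T|\le2k$, let $\hat p_T$ be the empirical law of the coordinates in $T$. Let $\hat F^T$ be its flow map from $0$ to $U$, driven by (2).
2. For each $i$, choose $\hat S_i\ni i$ of size at most $k$ minimizing
$$\Delta_i(S)=\max_{T\supseteq S,\ |T|\le2k}\|\hat F^S_i-\hat F^T_i\|_\gamma .$$
3. Draw a single $Z\sim\gamma$ in $\mathbb R^d$ and set $G_i(Z)=\hat F_i^{\hat S_i}(Z_{\hat S_i})$. The model $q$ is the law of $\hat X=G(Z)/U$.

We compute each $\Delta_i(S)$ to within $\eta$, and each $G_i$ to within $\eta$ in $L^2(\gamma)$. Patch denoisers act in dimension at most $2k$ and are bounded and Lipschitz uniformly in $d$ and $n$. Euler steps and quadrature therefore achieve these accuracies with $B$ evaluations of (2). Training costs $Bnd^{2k}$ operations and generating a sample costs $Bnd$, counting arithmetic, exponentials and Gaussian draws at unit cost.

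### 3.3 The main results

We begin with a bound in terms of the loss.

**Theorem 1.** *Assume (A1) with $r=2$, and (A2). Given $U\ge1$ and $k_0$, there are $k$ and $B$, depending only on $M,U,k_0$, with the following property. If $n\ge B\log(d/\delta)$, then with probability at least $1-\delta$ the patch model with $\eta=1/9$ satisfies*
$$\frac{W_2(p,q)}{\sqrt d}\le\frac{15I^3}{U}\,\inf_{s\ k_0\text{-sparse}}\left(\frac{J_{SM}(s)}{d}\right)^{1/8}+\frac2U .$$

The infimum ranges over all measurable sparse scores and all receptive fields. For $r\ne2$, no approximation hypothesis is needed.

**Theorem 2.** *Assume (A1) with $r<2$, and (A2). For every $\varepsilon$ there are parameters $U,\eta,k$ and a constant $B$, depending only on $M,r,\varepsilon$, with the following property. If $n\ge B\log(d/\delta)$, then with probability at least $1-\delta$ there is a coupling of $X\sim p$ and $\hat X\sim q$ such that*
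$$\max_{i\le d}\ \mathbb E(\hat X_i-X_i)^2\le\varepsilon^2 .$$
*In particular, $W_2(p,q)\le\varepsilon\sqrt d$.*

**Remark 1.** Each patch model memorizes its training patches up to the terminal noise. The assembled model nevertheless approximates the joint law of all $d$ coordinates. For binary data, that law may have entropy of order $d$, while the empirical law has entropy at most $\log n$.

### 3.4 Binary data

For $p$ on $\{0,1\}^d$, we round each output to the nearer of $0$ and $1$.

**Theorem 3.** *Let $p$ be a law on $\{0,1\}^d$ satisfying (A1) with $r<2$. Take*
$$U^2=32\log(2/\varepsilon),\qquad\eta^2=\varepsilon/120,\qquad k=\Big\lceil\exp\Big(\frac{(2/\varepsilon)^{CM}}{2-r}\Big)\Big\rceil .$$

*(a) If $n\ge k^C\log(d/\delta)+k^{Ck}$, then with probability at least $1-\delta$ the rounded output can be coupled with $X\sim p$ so that $\mathbb P(\hat X_i\ne X_i)\le\varepsilon$ for every $i$.*

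*(b) Suppose also that $p$ is positively or negatively associated, and that $n\ge k^{Ck}\log(d/\delta)$. Then a restricted search in step 2 gives the same guarantee with training time $O(nd^2)+Bnd$.*

**Corollary 1.** *For every $\varepsilon$, a single algorithm learns every strongly Rayleigh measure on $\{0,1\}^d$ to error $W_H(p,q)\le\varepsilon d$, with probability at least $1-1/d$, from $O_\varepsilon(\log d)$ samples in time $O_\varepsilon(d^2\log d)$.*

**Remark 2.** A determinantal process already has order $d^2$ parameters, while this training set contains only $O_\varepsilon(d\log d)$ bits.

### 3.5 Perturbation of marginals and learning from one sample

The proof of Theorem 2 uses the training set only through the event
$$W_2(\hat p_T,p_T)\le\omega\quad\text{for all }|T|\le2k.\tag{3}$$
Its conclusion therefore survives any corruption or dependence that preserves (3). The same argument gives the following.

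**Theorem 4.** *Fix $M$, $r<2$ and $\varepsilon$.*

*(a) There are $k$ and $\omega>0$, independent of $d$, with the following property. If $p,p'$ satisfy (A1) and $W_2(p_T,p'_T)\le\omega$ for all $|T|\le2k$, then $W_2(p,p')\le\varepsilon\sqrt d$.*

*(b) Let the coordinates be indexed by a group of order $d$, and let $p$ satisfy (A1) and (A2) and be invariant under left translations. Train the patch model on the $d$ translates of a single sample. Then the conclusion of Theorem 2 holds with probability tending to one as $d\to\infty$, uniformly in $p$ and the group.*

## 4 Lower bounds

A *learner* is any possibly randomized rule that maps $n\geq1$ independent samples to a law $q$. Its running time is unrestricted.

**Theorem 5.** *For every learner, the following hold.*

*(a) If $d$ is even, some strongly Rayleigh $p$ has $\mathbb EW_H(p,q)\ge(d-2^n)/8$.*

*(b) If $d$ is even and $n\le d/4$, some centered $p$ satisfying (A1) with $r=2$, $M=1$ has $\mathbb EW_2^2(p,q)\ge d/24$.*

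*(c) If $b$ divides $d$ and $n\le2^{b-2}$, then over laws on $\{0,1\}^d$ satisfying (A1) with $r=1$, $M=1$,*
$$\sup_p\mathbb EW_H(p,q)\ge\frac{d}{16\,b^{3/2}},\qquad\sup_p\mathbb E\,\mathrm{KL}(p\|q)\ge\frac{d}{128\,b^2}.$$

The proof is in Appendix D. For binary $p$, rounding any $q$ gives Hamming error at most $4W_2^2(p,q)$, so (a) also applies to $W_2$. By interpolation, (A1) for $r=1$ implies it for every $r$. The sample complexity at small fixed accuracy is thus $\Theta(\log d)$ for each $r\ne2$.

Part (c) shows that the dependence on the Hamming accuracy must be at least $\exp(c\,\varepsilon^{-2/3})$. It also shows that bounded KL divergence requires $\exp(c\sqrt d)$ samples.

## 5 The main idea of the proofs

We measure how far a coordinate of the true flow is from depending only on $S$:
$$e_i(S,u)=\big\|F_{u,i}-\mathbb E_{\rho_u}[F_{u,i}\mid y_S]\big\|_{\rho_u},\qquad e_i(S)=\frac1U\int_0^Ue_i(S,u)\,du .$$
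Both quantities are nonincreasing in $S$.

A patch denoiser can be inaccurate on most coordinates of its patch. On an expander, for example, most of a ball lies near its boundary. A direct Grönwall comparison is therefore too weak. However, the error of the patch denoiser is orthogonal to every function of the patch. This gives a bound that does not involve the patch size.

**Proposition 1.** *Under (A1), for $i\in S\subseteq T$ and $0\le u\le U$,*
$$\|F^T_{u,i}-F_{u,i}\|_{\rho_u}^2\le2I^2e_i(S).$$

Thus every enlargement of a good patch is good. This property lets step 2 find a patch without knowing the true flow.

**Proposition 2.** *Assume (A1), and let $\alpha_i^2=2I^2\min\{e_i(S):i\in S,\ |S|\le k\}$. On the event (3), for every $i$,*
$$\|G_i-F_{0,i}\|_\gamma\le3\alpha_i+6\eta .$$

It remains to show that good patches exist. A function can fail to be local in two ways: through many tiny partial derivatives, or through many that are large only rarely. The $\ell^r$ bound excludes the first. A logarithmic Sobolev inequality excludes the second.

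**Proposition 3.** *Assume (A1) with $r<2$. For every $i$ and $\zeta\in(0,1)$, there is $S\ni i$ such that*
$$\sup_{u\le U}e_i(S,u)\le\zeta,\qquad\log|S|\le\frac{CI^{16}}{(2-r)\zeta^2}.$$

## 6 Discussions

**Dependence on the accuracy.** Our sample bounds are sharp in $d$, but their constants are far too large for practical use. In Theorem 3(a), the coefficient of $\log d$ is exponential in a power of $1/\varepsilon$, and the additive term is doubly exponential. Theorem 2 loses one further exponential. Theorem 5(c) shows only that one exponential is unavoidable.

**The sampler.** Theorem 1 bounds the error of the patch model. It makes no claim about the reverse process driven by the sparse network itself. We do not know whether a single reverse process with a learned sparse score attains Theorem 2.

**Low temperature.** Assumption (A1) excludes phase transitions under tilting. Whether all ferromagnets are learnable from $O(\log d)$ samples is left open here.

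## 7 Conclusion

When the denoisers are Lipschitz in a non-Euclidean $\ell^r$ norm, each coordinate of the probability flow essentially depends on boundedly many others. The flow of the corresponding marginal approximates it, and $O(\log d)$ samples determine all such marginals at once. This gives Wasserstein guarantees at sample sizes where no learner can have bounded KL divergence.

## Appendix A. Technical lemmas

We repeatedly use $MU^2=2\log I\le I$. In particular, $M$, $U$ and $MU$ are at most $I$.

Under (A1), the log-Laplace transform of $p$ has Hessian at most $M\,\mathrm{Id}$, so $p$ is subgaussian. The denoiser is smooth and $Mu$-Lipschitz. These facts justify the flows, differentiations and integrations by parts below. We write $y_u$ for the trajectory started from $y_0\sim\gamma$, so that $y_u\sim\rho_u$.

**Lemma 1.** *Assume (A1), and let $u\le U$.*

*(i) $\operatorname{Ent}_{\rho_u}(g^2)\le2I^2\|\nabla g\|^2_{\rho_u}$. Moreover, for every $S\subseteq[d]$,*
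$$\|g-\mathbb E_{\rho_u}[g\mid y_S]\|_{\rho_u}^2\le I^2\sum_{j\notin S}\|\partial_jg\|^2_{\rho_u}.$$

*(ii) $\|\nabla^2(\theta\cdot m_u)\|_{HS}\le3I^2|\theta|$ everywhere, for all $\theta\in\mathbb R^d$.*

*(iii) $|\nabla F_{u,i}|\le|\nabla F_{u,i}|_r\le I$ and $\|\nabla^2F_{u,i}\|_{HS}\le3I^6$ everywhere.*

*Proof.* (i) The flow from $0$ to $u$ is $e^{Mu^2/2}$-Lipschitz and sends $\gamma$ to $\rho_u$. It transfers the Gaussian logarithmic Sobolev and Poincaré inequalities with a factor $e^{Mu^2}\le I^2$.

Given $Y_{u,S}$, the vector $Y_{u,S^c}$ is the level-$u$ noisy version of a marginal of a tilt of $p$. That marginal satisfies (A1), so the same Poincaré inequality holds conditionally.

(ii) Let $\xi$ be a centered sample from the posterior given $Y_u=y$. Then
$$\nabla^2(\theta\cdot m_u)(y)=u^2\,\mathbb E[(\theta\cdot\xi)\,\xi\xi^\top].$$
The posterior satisfies (A1). By the argument in (i) at level $1$, $\xi+Z$ has Poincaré constant at most $e^M\le I^2$. For symmetric $A$, conditioning on $\xi$ gives
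$$\operatorname{Var}(\xi^\top A\xi)\le\operatorname{Var}\big((\xi+Z)^\top A(\xi+Z)\big)\le4I^2(M+1)\|A\|_{HS}^2 .$$
By Cauchy–Schwarz and duality, the required norm is at most
$$2U^2I\sqrt{M(M+1)}\,|\theta|\le3I^2|\theta|.$$

(iii) The function $f_u=F_{u,i}$ solves $\partial_uf+m_u\cdot\nabla f=0$ with $f_U(y)=y_i$. Put $H_u=\nabla m_u$, which is symmetric. Along trajectories,
$$\frac d{du}\nabla f=-H_u\nabla f,\qquad\frac d{du}\nabla^2f=-H_u\nabla^2f-\nabla^2f\,H_u-\sum_j\partial_jf\,\nabla^2m_{u,j}.\tag{4}$$
Grönwall's inequality, applied backward from $U$, gives $|\nabla f|_r\le I$. By (ii), the last term of (4) has Hilbert–Schmidt norm at most $3I^3$. A second application gives $\|\nabla^2f\|_{HS}\le I^2\cdot U\cdot3I^3\le3I^6$. ∎

**Lemma 2.** *Let $\mu$ satisfy (A1). Let $\nu$ satisfy (A1) with any finite constant, as every compactly supported law does. Denote their noisy laws by $\mu_u,\nu_u$. Then their flow maps satisfy*
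$$\|F^\mu_u-F^\nu_u\|_{\nu_u}\le2I^2\,W_2(\mu,\nu),\qquad0\le u\le U .$$

*Proof.* Put $D(v)=\|m^\mu_v-m^\nu_v\|_{\nu_v}$. Start both flows at level $u$ from the same point with law $\nu_u$. The second flow has law $\nu_v$ at level $v$, and $m_v^\mu$ is $Mv$-Lipschitz. Grönwall's inequality therefore bounds the left side by $I\int_0^UD(v)\,dv$.

The mismatched estimation identity [19] states that
$$\int_0^vt\,D(t)^2\,dt=\mathrm{KL}(\nu_v\|\mu_v).$$
By joint convexity of KL along an optimal coupling, the right side is at most $v^2W_2^2(\mu,\nu)/2$. Cauchy–Schwarz now gives $\int_{v/2}^vD\le vW_2(\mu,\nu)$. Summing over $v=U,U/2,\dots$ yields $\int_0^UD\le2UW_2(\mu,\nu)$. ∎

**Lemma 3.** *Assume (A1) and (A2), and let $K=2kI/\eta$. If $n\ge K^C\log(d/\delta)+K^{Ck}$, then (3) has probability at least $1-\delta$.*

*Proof.* Subgaussianity gives $\mathbb E(|X_j|-L)_+^2\le4Me^{-(L-1)^2/(2M)}$. By the choice of $L$, clipping moves $p_T$ by at most $\omega/2$ in $W_2$.

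Divide $[-L,L]^T$ into $N\le(9L\sqrt{2k}/\omega)^{2k}$ cells of diameter at most $\omega/4$. Suppose that the empirical and true cell probabilities of the clipped data differ by at most $t=\omega^2/(64L^2k)$ in total variation. Matching mass within cells shows that the squared distance between the two laws is at most
$$\omega^2/16+8L^2kt\le\omega^2/4 .$$

Hoeffding's inequality, applied to every union of cells, bounds the failure probability by $2^Ne^{-2nt^2}$. There are at most $d^{2k}$ nonempty sets $T$. Hence $n\ge t^{-2}(N+2k\log d+\log(1/\delta))$ suffices. Finally, $1/t\le K^C$ and $N\le K^{Ck}$. ∎

## Appendix B. Proofs of Propositions 1–3

*Proof of Proposition 1.* Write $f_u=F_{u,i}$ and $g_u=F^T_{u,i}$. Along the true trajectory, $f_u(y_u)$ is constant, while
$$\frac d{du}g_u(y_{u,T})=R_u(y_u),\qquad R_u(y)=\nabla g_u(y_T)\cdot\big(m_u(y)_T-m^T_u(y_T)\big).$$

The tower property gives $\mathbb E_{\rho_u}[R_u\mid y_T]=0$. Also, $R_u(Y_u)$ is the conditional expectation of $\nabla g_u\cdot(X_T-m_u^T)$ given $Y_u$. By Jensen's inequality, (A1) and Lemma 1(iii) for $p_T$,
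$$\|R_u\|^2_{\rho_u}\le\mathbb E\big[\nabla g_u^\top\operatorname{Cov}(X_T\mid Y_{u,T})\nabla g_u\big]\le MI^2 .$$

Both $g_u$ and $\mathbb E_{\rho_u}[f_u\mid y_T]$ are functions of $y_T$, so both are orthogonal to $R_u$. Therefore
$$\frac d{du}\|g_u-f_u\|_{\rho_u}^2=2\,\mathbb E_{\rho_u}[R_u(g_u-f_u)]=-2\,\mathbb E_{\rho_u}\big[R_u\,(f_u-\mathbb E_{\rho_u}[f_u\mid y_T])\big].$$
The absolute value of this derivative is at most $2\sqrt M\,I\,e_i(T,u)$. Integrate backward from $U$, where $g_U=f_U$. The claim follows from $e_i(T)\le e_i(S)$ and $\sqrt M\,U\le I$. ∎

*Proof of Proposition 2.* Let $S^*$ attain the minimum defining $\alpha_i$. By Proposition 1, Lemma 2 and (3),
$$\|\hat F^T_i-F_{0,i}\|_\gamma\le\alpha_i+\eta\qquad\text{whenever }T\supseteq S^*,\ |T|\le2k .$$
Hence $\Delta_i(S^*)\le2\alpha_i+2\eta$. Allowing for numerical error, $\Delta_i(\hat S_i)\le2\alpha_i+4\eta$. Comparing through $T=\hat S_i\cup S^*$ gives
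$$\|\hat F_i^{\hat S_i}-F_{0,i}\|_\gamma\le3\alpha_i+5\eta .$$
Evaluating $G_i$ adds at most $\eta$. ∎

*Proof of Proposition 3.* Let $f_u=F_{u,i}$ and $b_j(u)=\|\partial_jf_u\|^2_{\rho_u}$. Put
$$\tau=\Big(\frac{\zeta^2}{2I^4}\Big)^{1/(2-r)},\qquad A=\frac{36I^{16}}{\zeta^2},\qquad\beta=\tau^2e^{-A-1},$$
and let $S=\{j:\sup_ub_j(u)>\beta\}$. Since $b_i(U)=1$, we have $i\in S$.

*Size of $S$.* By (4), $|\frac d{du}\partial_jf_u(y_u)|\le MUI\le I^2$. Thus $\sqrt{b_j}$ is $I^2$-Lipschitz. For $j\in S$, it follows that $b_j\ge\beta/4$ on a subinterval of $[0,U]$ of length $\sqrt\beta/(2I^2)$. Since $\sum_j\int_0^Ub_j\le UI^2\le I^3$, we get $|S|\le8I^5\beta^{-3/2}$. This gives the stated bound on $\log|S|$.

*Small derivatives.* Fix $u$ and write $g_j=\partial_jf_u$. By Lemma 1(iii), pointwise,
$$\sum_jg_j^2\,\mathbf 1_{\{|g_j|\le\tau\}}\le\tau^{2-r}\sum_j|g_j|^r\le\tau^{2-r}I^2 .$$

*Rare large derivatives.* Let $j\notin S$ with $b_j=b_j(u)>0$. In the identity
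$$\operatorname{Ent}_{\rho_u}(g_j^2)=\mathbb E_{\rho_u}\big[g_j^2\log(g_j^2/b_j)-g_j^2+b_j\big],$$
the integrand is nonnegative. Since $b_j\le\beta$, it is at least $Ag_j^2$ wherever $|g_j|>\tau$. By Lemma 1(i) and (iii),
$$\sum_{j\notin S}\mathbb E_{\rho_u}\big[g_j^2\,\mathbf 1_{\{|g_j|>\tau\}}\big]\le\frac{2I^2}{A}\,\mathbb E_{\rho_u}\|\nabla^2f_u\|^2_{HS}\le\frac{18I^{14}}A .$$

The conditional Poincaré inequality now gives
$$e_i(S,u)^2\le I^4\tau^{2-r}+18I^{16}/A=\zeta^2 .\qquad∎$$

## Appendix C. Proofs of Theorems 1–4

Condition on the training set. Since $F_0(Z)\sim\rho_U$, we may extend the probability space so that $F_0(Z)=UX+Z'$, with $X\sim p$ and $Z'\sim\gamma$. Before rounding,
$$\hat X-X=\frac{G(Z)-F_0(Z)+Z'}{U}.\tag{5}$$

*Proof of Theorem 1.* Fix a $k_0$-sparse score with finite loss $J$ and receptive fields $N_j$. Join $j$ and $l$ if $l\in N_j$ and $j\in N_l$. This graph has degree at most $k_0$. We show that the Jacobian of the true flow is nearly supported on pairs at bounded graph distance.

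*Step 1: the Jacobian of the denoiser.* Fix $j$ and a level $v$. Let $A=N_j^c$ and $\mathcal L=\Delta_A+\nabla_A\log\rho_v\cdot\nabla_A$. By (1), $-\nabla^2\log\rho_v\preceq\mathrm{Id}$. The integrated Bochner formula in the variables $y_A$, together with Lemma 1(ii), gives
$$\|\mathcal Lm_{v,j}\|_{\rho_v}^2\le\mathbb E\|\nabla^2m_{v,j}\|^2_{HS}+\mathbb E|\nabla m_{v,j}|^2\le16I^4 .$$
Since $\tilde m_{v,j}$ does not depend on $y_A$, integration by parts yields
$$\|\nabla_Am_{v,j}\|^2_{\rho_v}=-\mathbb E_{\rho_v}[(m_{v,j}-\tilde m_{v,j})\,\mathcal Lm_{v,j}]\le4I^2\|m_{v,j}-\tilde m_{v,j}\|_{\rho_v}.$$

Let $H_v=\nabla m_v(y_v)$, and let $\tilde H_v$ retain only its entries on joined pairs. By symmetry and Cauchy–Schwarz,
$$\mathbb E\|H_v-\tilde H_v\|_{HS}^2\le8I^2\sqrt d\,\|m_v-\tilde m_v\|_{\rho_v}.$$
Hölder's inequality then gives
$$\int_0^U\big(\mathbb E\|H_v-\tilde H_v\|^2_{HS}\big)^{1/2}dv\le\sqrt8\,I\,(dJ)^{1/4}\Big(\int_0^Uv^{-1/3}dv\Big)^{3/4}\le4I^2(dJ)^{1/4}.\tag{6}$$

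*Step 2: restoring the operator norm.* We use the spectral truncation from the proof of Kaplansky's density theorem. Put $\kappa=\eta^2/(8I^5)$, and let $\chi_v$ be the projection of $\mathbb R$ onto $[0,Mv]$. The spectrum of $\tilde H_v$ lies in $[-k_0I,k_0I]$. By Jackson's theorem, there is a polynomial $P_v$, depending continuously on $v$ and of degree at most $D=\lceil Ck_0I/\kappa\rceil$, that is within $\kappa$ of $\chi_v$ on this interval.

Set $\hat H_v=P_v(\tilde H_v)$. Its entries vanish beyond graph distance $D$. A $1$-Lipschitz function acts as a Hilbert–Schmidt contraction on symmetric matrices, and $\chi_v(H_v)=H_v$. Hence
$$\|\hat H_v\|_{2\to2}\le Mv+\kappa,\qquad\|\hat H_v-H_v\|_{HS}\le\|\tilde H_v-H_v\|_{HS}+\kappa\sqrt d .$$

*Step 3: the Jacobian of the flow.* The matrix $\nabla F_u(y_u)$ is the value at $U$ of the solution of $\dot Q=H_vQ$, $Q(u)=\mathrm{Id}$. Let $\hat Q$ be the corresponding value with $\hat H_v$ in place of $H_v$. Since $\kappa U\le1$, Duhamel's formula gives
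$$\|\nabla F_u(y_u)-\hat Q\|_{HS}\le eI\int_0^U\|H_v-\hat H_v\|_{HS}\,dv .$$

Truncate the series of iterated integrals for $\hat Q$ at order $\ell=\lceil\log_2(e^2I^2/\kappa)\rceil$. The remainder has operator norm at most
$$\sum_{a>\ell}\frac{(1+\log I)^a}{a!}\le2^{-\ell}e^2I^2\le\kappa .$$
The truncated series vanishes beyond graph distance $\ell D$. Let $S_i$ be the ball of that radius around $i$, so that $|S_i|\le k:=(k_0+1)^{\ell D}$. With (6), we obtain for every $u$
$$\Big(\frac1d\sum_i\sum_{j\notin S_i}\|\partial_jF_{u,i}\|_{\rho_u}^2\Big)^{1/2}\le11I^3(J/d)^{1/4}+4I^2\kappa .$$

By Lemma 1(i) and Cauchy–Schwarz,
$$\frac1d\sum_i\alpha_i^2\le22I^6(J/d)^{1/4}+\eta^2 .$$
On the event (3), Proposition 2 therefore gives
$$\|G-F_0\|_\gamma/\sqrt d\le15I^3(J/d)^{1/8}+9\eta .$$
Neither $k$ nor the event (3) depends on the chosen score. Take the infimum over scores, and conclude with (5) and Lemma 3. ∎

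*Proof of Theorem 2.* Take $U=2/\varepsilon$ and $\eta=1/9$. Let $k$ be the size bound of Proposition 3 for $\zeta=\eta^2/(2I^2)$. Then $\alpha_i\le\eta$ for all $i$. By Lemma 3 and Proposition 2, with probability at least $1-\delta$ we have $\|G_i-F_{0,i}\|_\gamma\le9\eta=1$ for all $i$. Equation (5) gives $\mathbb E(\hat X_i-X_i)^2\le(2/U)^2=\varepsilon^2$. ∎

*Proof of Theorem 3.* Here $I=(2/\varepsilon)^{16M}$. Put $\zeta=\eta^2/(2I^2)$. For $C$ large, $k$ exceeds both $2I/\eta$ and the size bound of Proposition 3 at accuracy $\zeta^2/(8I^2)$.

(a) As above, $\|G_i-F_{0,i}\|_\gamma\le9\eta$ for all $i$ with probability at least $1-\delta$. By (5), a rounding error requires $|Z_i'|\ge U/4$ or $|G_i-F_{0,i}|\ge U/4$. Its probability is at most
$$e^{-U^2/32}+16\cdot81\,\eta^2/U^2\le\varepsilon .$$

(b) Put $\theta=(\zeta/(4I^2))^2/(k^32^k)$. By Hoeffding's inequality and Lemma 3, with probability at least $1-\delta$ both (3) holds and all empirical covariances are accurate to $\theta/2$.

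Join two coordinates if their empirical covariance exceeds $\theta$ in absolute value. Rows of the true covariance have Euclidean norm at most $M$, so on this event all degrees are at most $4M^2/\theta^2$. The algorithm stops if this degree bound fails.

In step 2, restrict $S$ and $T$ to the ball $\mathcal B_i$ of radius $k$ around $i$. Its size is at most $B$, which gives the running time. The proof of Proposition 2 applies unchanged with the minimum restricted to subsets of $\mathcal B_i$. It remains to find a good patch there.

Take $S$ from Proposition 3 at accuracy $\zeta^2/(8I^2)$. By Proposition 1, for every $u$,
$$\|F^S_{u,i}-F_{u,i}\|_{\rho_u}\le\zeta/2 .$$
Let $S_1\subseteq\mathcal B_i$ be the component of $i$ in the graph induced on $S$, and let $S_2=S\setminus S_1$. Every covariance between $S_1$ and $S_2$ has absolute value at most $2\theta$.

We now use Newman's argument [26]. Let $\Sigma_a=\sum_{j\in S_a}X_j$, and let $\varphi_a$ be the indicator of a configuration on $S_a$. The functions $\Sigma_a\pm\varphi_a$ are nondecreasing. By association, the four covariances $\operatorname{Cov}(\Sigma_1\pm\varphi_1,\Sigma_2\pm\varphi_2)$ are all nonnegative or all nonpositive. Averaging them in opposite pairs gives
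$$|\operatorname{Cov}(\varphi_1,\varphi_2)|\le|\operatorname{Cov}(\Sigma_1,\Sigma_2)|\le2k^2\theta .$$

Summing over configurations bounds the total variation between $p_S$ and $p_{S_1}\otimes p_{S_2}$ by $2^kk^2\theta$. Their $W_2$ distance is thus at most $\zeta/(4I^2)$. The $i$-th flow coordinate of the product law is $F^{S_1}_{u,i}$, so Lemma 2 gives
$$\|F^{S_1}_{u,i}-F^S_{u,i}\|_{\rho_u}\le\zeta/2 .$$
Hence $e_i(S_1)\le\zeta$, the restricted $\alpha_i$ is at most $\eta$, and we finish as in (a). ∎

Corollary 1 is the case $r=M=1$ and $\delta=1/d$.

*Proof of Theorem 4.* (a) Take $U=3/\varepsilon$ and $\eta=1/3$, and choose $k$ from Proposition 3 for $\zeta=\eta^2/(2I^2)$. For each $i$, let $T$ be the union of the patches it provides for $p$ and $p'$. Apply Proposition 1 to both laws and Lemma 2 to $p_T,p'_T$. The $i$-th coordinates of the two full flow maps then differ by at most $3\eta=1$ in $L^2(\gamma)$. Removing the terminal noise on both sides gives $W_2(p,p')\le3\sqrt d/U$.

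(b) We verify (3) for the parameters of Theorem 2. Fix $|T|\le2k$, and let $\varphi$ be a $1$-Lipschitz function on $[-L,L]^T$ composed with clipping. The average over group elements
$$A(x)=\frac1d\sum_g\varphi\big((x_{gj})_{j\in T}\big)$$
is $\sqrt{2k/d}$-Lipschitz. By invariance, $\mathbb EA(X)=\int\varphi\,dp_T$.

For $v\ge1$, the vector $X'=X+Z/v$ has the law of an $e^{Mv^2/2}$-Lipschitz image of $\gamma$. Therefore
$$\mathbb P\big(|A(X')-\mathbb EA(X')|>t\big)\le2\exp\big(-dt^2e^{-Mv^2}/(4k)\big).$$
On the event $|Z|\le2\sqrt d$, the centered values of $A(X)$ and $A(X')$ differ by at most $3\sqrt{2k}/v$, simultaneously for all $T$ and $\varphi$.

Take a union bound over at most $d^{2k}$ sets $T$ and a finite $t$-net of the $1$-Lipschitz functions vanishing at the origin. The size of this net does not depend on $d$. Since $t$ and $1/v$ can be arbitrarily small, the largest $W_1$ distance between $\hat p_T$ and the clipped marginal tends to zero in probability. On the cube, $W_2^2\le2L\sqrt{2k}\,W_1$. Clipping costs at most $\omega/2$, so (3) follows. ∎

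## Appendix D. Proof of Theorem 5

In each part we draw $p$ at random and condition on the training set and on the learner's randomness, so that $q$ is fixed. For binary vectors, write $\sigma=2x-1$.

(a) Choose a uniformly random perfect matching of $[d]$. Under $p$, exactly one coordinate in each pair equals $1$, chosen fairly and independently. The generating polynomial is a product of factors $(z_i+z_j)/2$, so $p$ is strongly Rayleigh.

Classify the coordinates by their pattern $c\in\{\pm1\}^n$ in the training set, and let $N_c$ be the size of class $c$. Given the data, the matching is uniform among those that pair each class $c$ with the class $-c$. Let $\bar\sigma_c$ be the average of $\sigma$ over class $c$, and define
$$f(\sigma)=\sum_{\{c,-c\}:\,N_c>0}N_c\,\bar\sigma_c\bar\sigma_{-c}-\sum_{\{i,j\}\text{ matched}}\sigma_i\sigma_j .$$

For fixed $\sigma$, the posterior mean of $f(\sigma)$ is zero. Hence $\mathbb E\int f\,dq=0$. Under $p$, each term of the first sum has mean $-1$, and the second sum equals $-d/2$. Thus $\int f\,dp\ge d/2-2^{n-1}$. Flipping one bit changes $f$ by at most $4$, which proves the claim.

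(b) Let $p=\mathcal N(0,\Pi)$, where $\Pi$ is a uniformly random orthogonal projection of rank $d/2$. Every tilt has covariance at most $\Pi$, so (A1) holds with $r=2$ and $M=1$.

Let $V$ be the span of the samples and $P$ the projection onto $V^\perp$. Given the data, the range of $\Pi$ is the sum of $V$ and a uniformly random subspace of $V^\perp$ of dimension $d/2-n$. Hence $\mathbb E|x-\Pi x|^2\ge|Px|^2/2$ for every fixed $x$.

Put $a^2=\int|Px|^2dq$, and let $w^2$ be the conditional mean of $W_2^2(p,q)$. The distance to the support of $p$ gives $w\ge a/\sqrt2$. Comparing second moments of $Px$ gives $w\ge\sqrt{d/2-n}-a$. Together these yield $(1+\sqrt2)w\ge\sqrt d/2$, so $w^2\ge d/24$.

(c) Split the coordinates into $d/b$ independent blocks. Give each block the law $2^{-b}(1+ag(\sigma))$, where $a=1/(4\sqrt b)$. Here $g:\{\pm1\}^b\to\{\pm1\}$ is a uniformly random odd function, chosen independently for each block.

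We first check (A1). A tilt $\nu$ of one block has density within $4a$ of $1$ with respect to a product law $\pi$. Let $\Sigma=\sum_j\pm\sigma_j$, with arbitrary signs. Centering $\sigma_i$ and $\Sigma$ under $\pi$ and applying Cauchy–Schwarz gives
$$|\operatorname{Cov}_\nu(\sigma_i,\Sigma)|\le1+4a\sqrt b+16a^2\sqrt b\le3 .$$
In the coordinates $x$, the absolute row sums of the covariance are therefore at most $3/4$.

Within each block, the samples meet at most half of the pairs $\{\sigma,-\sigma\}$. On the unseen pairs, the signs of $g$ remain independent and uniform given the data. Let $f$ be the sum over blocks of $g\cdot\mathbf 1_{\text{unseen}}$. Then $\int f\,dp\ge ad/(2b)$.

For fixed $\sigma$, $f(\sigma)$ is conditionally a sum of at most $d/b$ independent signs. Thus $\mathbb E\int f\,dq=0$. Since $f$ is $2$-Lipschitz in Hamming distance,
$$\mathbb EW_H(p,q)\ge\frac{ad}{4b}=\frac d{16\,b^{3/2}} .$$

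Finally, $\mathbb E\int e^{\lambda f}dq\le e^{\lambda^2d/(2b)}$. The variational formula for KL and Jensen's inequality, with $\lambda=a/2$, give
$$\mathbb E\,\mathrm{KL}(p\|q)\ge\frac db\Big(\frac{\lambda a}2-\frac{\lambda^2}2\Big)=\frac d{128\,b^2}.\qquad∎$$
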